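# A Sharp Forgetting Threshold for Cloning Specialised Experts under Small System Heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline datasets often pool demonstrations from systems with different hidden parameters, each driven by its own expert. A history-conditioned clone can try to infer the parameter, but it mistakes its own past actions for evidence. We determine what this confounding costs in a smooth nonlinear model with Gaussian noise that includes heterogeneous linear quadratic regulators. The parameter is continuous, locally identifiable from the dynamics and confined to a small convex set, and each expert makes its own system contract.

Let $\lambda$ be the smallest share of Fisher information carried by transitions rather than actions, and suppose $\lambda<1/2$. With its full history, the exact clone has regret $\Theta(T^{1-2\lambda})$. If it sees only the latest fraction $\tau$ of its history, its regret is $\Theta(\log T)$ for $\tau<4\lambda(1-\lambda)$ and polynomial, with an explicit exponent, for $\tau>4\lambda(1-\lambda)$. The same threshold governs learned clones. Below it, squared Hellinger training error $T^{-1-c}$ suffices to reproduce the exact clone on average over configurations. Above it, even error $\exp(-T^c)$, for small $c$, gives no such guarantee. We also find the leading constant of the long-run loss for a fixed window. It is strictly smaller than that of the causally corrected imitator with the same window. The two negative results extend to identifiable families of any width.

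## 1 Introduction

Control demonstrations are often gathered on a fleet of systems whose physical parameters differ, with an expert tuned to each one. HeFLO (Anonymous, 2027) studies offline learning from such data. It fits a flow model to the pooled actions and uses it to regularise a memoryless policy. For linear quadratic regulators (LQR), it proves stability and convergence to an error floor. Policies that infer the configuration from history are left open. The underlying question is whether one policy, trained offline without configuration labels, can perform on each system like that system's own expert.

The obvious approach is to give the generative model the history. This is known to be causally incorrect (Ortega et al., 2021). In the data, past actions reveal the configuration because the expert knew it. At deployment they reveal only the clone's earlier guesses, so the clone may latch onto a mistake. Remedies with guarantees use expert queries, environment interaction or an explicit latent-variable model (Swamy et al., 2022; Vuorio et al., 2024). We show that, for smooth families with small heterogeneity, discarding old context is enough, and we find exactly how much must go.

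### 1.1 Technical challenges and contributions

The clone's posterior is misspecified, and its errors generate the data on which it conditions next. They also shift the state distribution. We reduce this feedback loop to a linear recursion with delay and a quadratic remainder. Under Assumptions 1–3 and a bound on the diameter of the family, this gives three results.

1. **A sharp regret threshold.** We find the order of the regret on both sides of a critical context fraction. Logarithmic regret is attainable for every $\lambda>0$ (Theorem 1(i)).
2. **No steady-state price for confounding.** With a long fixed window, the clone's estimate of the configuration has the Cramér–Rao covariance of the transitions in that window, to first order. Its long-run loss is below that of the causally corrected imitator (Theorem 1(ii)).
3. **The same threshold for distribution shift.** Below it, nearly the training accuracy needed for a single known system suffices. Above it, the clone with positive probability reaches contexts whose probability in the data is stretched-exponentially small (Theorem 2).

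Proposition 1 removes the diameter bound from the two negative results.

### 1.2 Related Work

**Confounded imitation.** Ortega et al. (2021) distinguish conditioning on past actions from intervening on them. Swamy et al. (2022) separate on-policy from off-policy imitation in the worst case, and observe consistency phase transitions in a bandit with finitely many contexts. Vuorio et al. (2024) learn the interventional policy through a latent-variable model. They also note that the severity of the problem depends on the balance between action evidence and transition evidence. Our $\lambda$ makes that observation quantitative. Wen et al. (2020) and Park & Levine (2026) report that history can improve the training fit while harming control. To our knowledge, no earlier work gives regret exponents or a forgetting threshold for the uncorrected clone. We measure training error in Hellinger distance, following Foster et al. (2024).

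**Domain randomization.** Chen et al. (2022) show the value of history when a simulator is available. Fujinami et al. (2025; 2026) analyse model-based policy gradient for static and history-dependent LQR policies. Their global optimality guarantees also assume small heterogeneity.

**Self-reinforcing recursions.** For full history, our linearised recursion and its transition at $1/2$ are known. They appear in the elephant random walk (Schütz & Trimper, 2004) and in mean estimation from partly synthetic data (Amin et al., 2026). The coefficient $1-\lambda$ is analogous to the fraction of missing information in the EM algorithm (Dempster et al., 1977). Our contributions are the reduction of a nonlinear closed loop to this recursion, the analysis of forgetting, and the consequences for learned policies.

## 2 Background

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_p$ for the $L^p$ norm. For $Q\succ0$, $|v|_Q^2=v^\top Qv$. Total variation distance is $\mathrm{TV}$, and $\mathrm{Hel}^2(p,p')=1-\int\sqrt{pp'}$.

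**Generative cloning.** At its population optimum, conditional flow matching (Lipman et al., 2023) samples from the demonstrated law of the next action given the context. So does conditional maximum likelihood. We call this conditional law the *exact clone*.

## 3 Cloning with Forgetting for Heterogeneous Systems

### 3.1 Heterogeneous systems and specialised experts

A configuration $\delta$ has density $\rho$ on a compact convex set $\mathcal S\subset\mathbb R^d$ with non-empty interior. Its system and expert are

$$x_{t+1}=f(x_t,u_t,\delta)+\omega_t,\qquad u_t=\kappa(x_t,\delta)+\eta_t. \tag{3.1}$$

The noises are independent centred Gaussians with fixed nonsingular covariances. After linear changes of coordinates, both covariances are the identity. Put

$$z=(x,u),\qquad y_t=(u_t,x_{t+1}),\qquad g(z,\theta)=\big(\kappa(x,\theta),\,f(z,\theta)\big).$$

Demonstrations are stationary, with state density $p_\delta$, and do not record $\delta$. A *window* of length $h$ is a segment $(x_{t-h},u_{t-h},\dots,u_{t-1},x_t)$. Let $M_h$ be its law in the pooled data, and let $\pi_h$ be the conditional law of $u_t$ given the window.

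### 3.2 The deployed clone and its loss

We consider *proportional context*, $h_t=\lceil\tau t\rceil$ with $\tau\in(0,1]$, and a *fixed window*, $h_t=\min(t,H)$. Full history is $\tau=1$.

> **Algorithm 1. Cloning with forgetting**
>
> *Offline:* fit $\pi_h$ to windows cut from the pooled demonstrations.
>
> *Deployment:* start from $x_0\sim\mathcal N(0,\mathrm{Id})$. At time $t$, sample $u_t$ from $\pi_{h_t}$ given the latest $h_t$ transitions.

The algorithm does not use $f$, $\kappa$ or $\rho$. To analyse it, write $\langle X\rangle_t=h_t^{-1}\sum_{s=t-h_t}^{t-1}X_s$ and define

$$L_t(\theta)=\tfrac12\big\langle|y-g(z,\theta)|^2\big\rangle_t,\qquad \Pi_t(d\theta)\propto\rho(\theta)\,p_\theta(x_{t-h_t})\,e^{-h_tL_t(\theta)}\,d\theta. \tag{3.2}$$

By Bayes' rule, the exact clone acts as if it drew $\theta_t\sim\Pi_t$ and played $u_t=\kappa(x_t,\theta_t)+\eta_t$.

Split $L_t=L_t^{\rm a}+L_t^{\rm d}$ into its action and dynamics parts. The causally corrected, or *interventional*, imitator instead draws $\theta_t$ from the density proportional to $\rho\,e^{-h_tL_t^{\rm d}}$.

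For a fixed $Q\succ0$, the loss and regret on system $\delta$ are

$$\Delta_t=\kappa(x_t,\theta_t)-\kappa(x_t,\delta),\qquad \ell_t=\mathbb E|\Delta_t|_Q^2,\qquad \mathrm{Reg}(T)=\sum_{t<T}\ell_t .$$

Thus $\ell_t=\mathbb E|u_t-\kappa(x_t,\delta)|_Q^2-\operatorname{Tr}Q$ is the action error in excess of the expert's own noise. Section 4.4 relates it to control cost.

## 4 Theoretical Results

With expectations taken under the stationary demonstration on system $\delta$, define

$$I_{\rm a}=\mathbb E[\partial_\theta\kappa^\top\partial_\theta\kappa],\qquad I_{\rm d}=\mathbb E[\partial_\theta f^\top\partial_\theta f],\qquad \Gamma=\mathbb E[\partial_\theta\kappa^\top Q\,\partial_\theta\kappa].$$

The first two are the Fisher information in an action and in a transition.

### 4.1 Assumptions

Fix $\Lambda\ge1$ and $\gamma\in(0,1)$.

**Assumption 1 (Smoothness).** *The function $\log\rho$ is Lipschitz on $\mathcal S$. The map $g$ is $C^3$, with $\|\partial_zg\|,\|\partial_z\partial_\theta g\|\le\Lambda$ and $\|\partial_\theta^kg\|\le\Lambda(1+|z|)$ for $0\le k\le3$.*

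**Assumption 2 (Each expert stabilises its own system).** *For each $\delta$ there is a norm $|\cdot|_\delta$, within a factor $\Lambda$ of $|\cdot|$, in which $x\mapsto f(x,\kappa(x,\delta)+\eta,\delta)$ is a $\gamma$-contraction for every $\eta$.*

**Assumption 3 (Informative dynamics and specialised experts).** *For each $\delta$, $I_{\rm d}\succeq\Lambda^{-1}\mathrm{Id}$ and $I_{\rm a}\neq0$.*

### 4.2 Action evidence versus transition evidence

Let $\lambda=\lambda(\delta)\in(0,1)$ be the smallest eigenvalue of $(I_{\rm a}+I_{\rm d})^{-1}I_{\rm d}$, and let $m_t$ minimise $L_t$ over $\mathcal S$. Lemma 4 shows that

$$m_t-\delta=(I_{\rm a}+I_{\rm d})^{-1}I_{\rm a}\,\langle m-\delta\rangle_t+\text{noise}+\text{second-order terms}.$$

In its slowest direction, the clone therefore repeats a share $1-\lambda$ of the average error in its context. Define

$$k(\chi)=\frac1\tau\int_{1-\tau}^1s^{-\chi}\,ds,\qquad\text{and let }\beta>0\text{ solve}\quad(1-\lambda)\,k(\beta)=1. \tag{4.1}$$

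An early error then decays like $t^{-\beta}$, while fresh noise has size $t^{-1/2}$. For $\tau=1$ we have $\beta=\lambda$. Since $k(1/2)=2/(1+\sqrt{1-\tau})$,

$$\beta>\tfrac12\iff\sqrt{1-\tau}>1-2\lambda\iff\lambda>\tfrac12\ \text{ or }\ \tau<4\lambda(1-\lambda). \tag{4.2}$$

### 4.3 Main results

**Theorem 1 (Regret and long-run loss).** *There is $r_0>0$, depending only on $\Lambda$, $\gamma$ and the dimensions, with the following property. Suppose Assumptions 1–3 hold and $\operatorname{diam}\mathcal S\le r_0$. Deploy the exact clone on any interior configuration $\delta$.*

*(i) With proportional context, as $T\to\infty$,*

$$\mathrm{Reg}(T)=\begin{cases}\Theta(\log T),&\beta>1/2,\\ T^{o(1)},&\beta=1/2,\\ \Theta(T^{1-2\beta}),&\beta<1/2.\end{cases}$$

*(ii) With a fixed window, for every $c>0$, both $\liminf_t\ell_t$ and $\limsup_t\ell_t$ equal*

$$\frac1H\operatorname{Tr}\Big[\Gamma\big(I_{\rm d}^{-1}+(I_{\rm a}+I_{\rm d})^{-1}\big)\Big]+O(H^{-3/2+c}). \tag{4.3}$$

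*For the interventional imitator the leading term is $2\operatorname{Tr}[\Gamma I_{\rm d}^{-1}]/H$, which is strictly larger.*

A learned clone $\hat\pi=(\hat\pi_h)_{h\le T}$, which may depend on $T$, has training error

$$\mathcal E_T=\max_{h\le T}\ \mathbb E_{M_h}\mathrm{Hel}^2(\hat\pi_h,\pi_h).$$

This error is measured only on demonstration windows. Let $P_\delta^T$ and $\hat P_\delta^T$ be the laws of $T$ deployed steps of the exact and learned clones.

**Theorem 2 (Learned clones).** *Assume the hypotheses of Theorem 1 and use proportional context.*

*(i) Suppose $\tau<1$ and $\beta>1/2$ for almost every $\delta$. If $\mathcal E_T=O(T^{-1-c})$ for some $c>0$, then*
$$\int\mathrm{TV}(\hat P_\delta^T,P_\delta^T)\,\rho(\delta)\,d\delta\to0.$$

*(ii) Suppose $\beta<1/2$ at an interior $\delta$, and let $0<c<1-2\beta$. There are learned clones with $\mathcal E_T\le\exp(-T^c)$ for all large $T$, yet $\liminf_T\mathrm{TV}(\hat P_\delta^T,P_\delta^T)>0$.*

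**Proposition 1 (Families of any width).** *Let Assumptions 1–3 hold, with no diameter bound. Let $\delta$ be interior with $\beta<1/2$. Suppose $\mathbb E|g(z,\theta)-g(z,\delta)|^2>0$ for all $\theta\ne\delta$, under the stationary demonstration on $\delta$. Then $\mathrm{Reg}(T)=\Omega(T^{1-2\beta})$, and Theorem 2(ii) holds.*

The proofs are in Appendix A.

**Remark 1 (Reading the constant).** The $I_{\rm d}^{-1}$ term in (4.3) comes from the error of the posterior mode. Confounding leaves it unchanged. The other term comes from the posterior's width, which confounding reduces.

**Remark 2 (Choosing the fraction).** A lower bound $\lambda_0\le1/2$ on $\lambda$ is enough: take $\tau<4\lambda_0(1-\lambda_0)$. Changing $\tau$ requires no retraining.

**Remark 3 (Training accuracy).** Even for one known system, shifting each action by $T^{-1/2}$ has squared Hellinger error of order $1/T$ and changes the trajectory law by a constant. The exponent in Theorem 2(i) is therefore arbitrarily close to the unconfounded one.

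### 4.4 From imitation loss to LQR cost

Let $f=A(\delta)x+B(\delta)u$, with cost $x^\top R_xx+u^\top R_uu$ and $R_x,R_u\succ0$. Let $\kappa=-K(\delta)x$ use the optimal gain. Suppose $\delta\mapsto(A,B)$ is $C^3$ with injective differential and takes stabilisable values. Then $K$ is $C^3$, each closed loop contracts in its Riccati norm, and the stationary covariance of $z$ is nonsingular. So Assumptions 1–3 hold if $\log\rho$ is Lipschitz and the differential of $K$ does not vanish.

Let $P$ be the Riccati matrix at $\delta$ and take $Q=R_u+B^\top PB$. The noisy expert has average cost $J_\delta=\operatorname{Tr}P+\operatorname{Tr}Q$. Completing the square shows that the clone's cost $c_t$ satisfies

$$\mathbb E c_t-J_\delta=\ell_t+\mathbb E|x_t|_P^2-\mathbb E|x_{t+1}|_P^2.$$

Under the diameter bound, the state moments are bounded by Lemma 1. Hence $\mathrm{Reg}(T)$ is, up to $O(1)$, the excess cumulative cost over the system's own expert, and (4.3) is the excess average cost.

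### 4.5 Limitations

(i) The positive results need small diameter. We do not prove global convergence for wide families. (ii) The configuration law has a density, so a few well-separated experts are not covered. (iii) The results are asymptotic, and their constants depend on the model. (iv) Theorem 2(i) controls trajectory laws, not expected unbounded costs. (v) Theorem 2(ii) limits what training error can certify. It is not a lower bound for every learning algorithm.

## 5 A Worked Example

Take $x_{t+1}=\delta x_t+u_t+\omega_t$ and experts $u_t=-\delta x_t+\eta_t$, with $\delta$ uniform on a short interval. With noise variances $\sigma_\omega^2$ and $\sigma_\eta^2$,

$$I_{\rm a}=\frac{\mathbb Ex^2}{\sigma_\eta^2},\qquad I_{\rm d}=\frac{\mathbb Ex^2}{\sigma_\omega^2},\qquad \lambda=\frac{\sigma_\eta^2}{\sigma_\eta^2+\sigma_\omega^2}.$$

More precise demonstrators therefore slow the clone's recovery. If $\sigma_\eta=\sigma_\omega/3$, then $\lambda=0.1$ and full history gives regret $\Theta(T^{0.8})$. Keeping any fixed fraction of the history below 36% gives $\Theta(\log T)$.

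## 6 Conclusion

In smooth families with small heterogeneity, one information ratio determines the regret exponent of a history-conditioned clone at each context fraction. Sufficient forgetting gives logarithmic regret and lets accuracy on demonstrations transfer to deployment. The main open question is which wide families also admit these positive results.

## A Proof of Theoretical Results

### A.1 Setup and notation

Constants $C$ depend only on $\Lambda$, $\gamma$ and the dimensions. Constants $C'$ may also depend on $\delta,\mathcal S,\rho,\tau$ and $Q$.

Fix an interior $\delta$. By an affine change of parameter, assume

$$\delta=0,\qquad I_{\rm a}+I_{\rm d}=\mathrm{Id},\qquad I_{\rm d}=\operatorname{diag}(\lambda_1,\dots,\lambda_d),\qquad\lambda_1=\lambda.$$

Stationary moments are bounded by Assumption 2. With Assumption 3, this shows that the change distorts distances by at most a factor $C$, and that $\lambda\ge1/C$. Put $q=1-\lambda=\|I_{\rm a}\|$.

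For the lower bound we allow one switch of the deployed system. Its configuration $\delta_s$ is a fixed point of $\mathcal S$ for $s<t_0$ and is $0$ afterwards. Ordinary deployment has $t_0=0$. Lemmas 1–4 hold uniformly over such switches.

Extend $\varepsilon_s=(\eta_s,\omega_s)$ to all $s\in\mathbb Z$ and set $x_0=\omega_{-1}$. Let $\mathcal F_s$ be generated by the noises and draws $\theta_j$ before time $s$. Let $z_s^*$ be the stationary demonstration on system $0$ driven by the same noise. Write $J_s=\partial_\theta g(z_s^*,0)$, with action block $\Psi_s$ and dynamics block $\Phi_s$. Then $\zeta_s=J_s^\top\varepsilon_s$ is a stationary ergodic martingale difference sequence with identity covariance. Set $m_0=0$ and

$$\xi_t=\langle\zeta\rangle_t,\quad v_t=\theta_t-m_t,\quad D_s=|z_s-z_s^*|,\quad a_s=|\theta_s|+|\delta_s|,\quad b_s=|m_s|+|\delta_s|.$$

Burkholder's inequality gives $\|\xi_t\|_p=O(h_t^{-1/2})$ for every $p$.

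In error bounds, $h$ and $h_t$ mean $\max(h_t,1)$. We write $X=O_*(w)$ if $\|X\|_p\le C'_{p,c}h^cw$ for all $p\ge1$ and $c>0$, uniformly in $t$ and $H$. An event is *overwhelming* if it fails with probability $O(h^{-p})$ for every $p$. We use the following facts.

- Bounds of type $O_*$ multiply, by Hölder's inequality.
- For $0\le\chi\le1$, a window average of $O_*(h_s^{-\chi})$ terms is $O_*(h_t^{-\chi})$.
- For variables with polynomially bounded moments, the complement of an overwhelming event contributes $O_*(h^{-p})$ for every $p$.
- With proportional context, $O_*(t^{-\chi})$ implies $O(t^{-\chi+c})$ almost surely for every $c>0$, by Borel–Cantelli.

### A.2 State bounds and averaging

Fix $\gamma<\gamma_0<\gamma_1<1$ as functions of $\gamma$. Put $\varrho=\gamma_0/\gamma_1$ and

$$N_s=\sum_{j\ge0}\gamma_1^j(1+|\varepsilon_{s-j}|).$$

This variable is stationary and sub-Gaussian, and $N_{s-j}\le\gamma_1^{-j}N_s$.

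**Lemma 1 (State bounds).** *(a) For small $r_0$, we have $1+|z_s^*|+|z_s|+|\varepsilon_s|\le CN_s$ and*

$$D_s\le CN_s\Big(\varrho^s+\sum_{j=0}^s\varrho^ja_{s-j}\Big). \tag{A.1}$$

*(b) For any diameter, $|\log p_\theta(x)-\log p_{\theta'}(x)|\le C(1+|x|^2)|\theta-\theta'|$.*

*Proof.* (a) Contraction gives $|x^*_{s+1}|_0\le\gamma|x^*_s|_0+C(1+|\varepsilon_s|)$, so $|z_s^*|\le CN_s$. Inserting $f(x_s,\kappa(x_s,0)+\eta_s,0)$ between the two updates gives

$$|x_{s+1}-x^*_{s+1}|_0\le(\gamma+Ca_s)|x_s-x_s^*|_0+Ca_sN_s.$$

Choose $r_0$ so that $\gamma+Ca_s\le\gamma_0$, and iterate. Also $|u_s-u_s^*|\le C|x_s-x_s^*|+Ca_sN_s$. This proves (A.1), and hence the bound on $z_s$.

(b) Drive all stationary demonstrations by the same noise. Then $p_\theta(x)=\mathbb E\varphi(x-F_\theta)$, where $\varphi$ is the standard Gaussian density and $F_\theta$ is the state at time $0$ before $\omega_{-1}$ is added. With $N=N_{-1}$, contraction gives $|F_\theta|\le CN$ and $|F_\theta-F_{\theta'}|\le CN|\theta-\theta'|$.

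Along a segment in $\mathcal S$, the derivative of $\log p_\theta(x)$ is therefore at most $C\,\tilde{\mathbb E}[(|x|+N)N]$ in absolute value, where $\tilde{\mathbb E}$ uses the weight $\varphi(x-F_\theta)/p_\theta(x)$. Jensen's inequality gives $p_\theta(x)\ge e^{-|x|^2}/C$, so this weight is at most $Ce^{|x|^2}$. For small $c$,

$$c\,\tilde{\mathbb E}N^2\le\log\tilde{\mathbb E}e^{cN^2}\le C+|x|^2.\qquad\blacksquare$$

The next lemma combines an exponential inequality in the style of Bercu & Touati (2008) with the Poisson-equation method (Benveniste et al., 1990). Sums run over the window.

**Lemma 2 (Averaging).** *(a) If $X_s$ are martingale differences and $w_s$ are predictable, both with all moments bounded, then $|\sum w_sX_s|\le\sum w_s^2+O_*(1)$.*

*(b) Let $U_s$ be $N_s^2$ or $U(z_s^*)$, where $|U(z)-U(z')|\le C'(1+|z|+|z'|)|z-z'|$. If $w_s$ is bounded, $\mathcal F_s$-measurable and has total variation $O_*(1)$ over the window, then*

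$$|\langle w(U-\mathbb EU)\rangle_t|\le\langle w^2\rangle_t+O_*(1/h).$$

*In particular, $\langle U\rangle_t=\mathbb EU+O_*(h^{-1/2})$.*

*Proof.* (a) Put $S_s=X_s^2+\mathbb E[X_s^2\mid\text{past}]$. The inequality $e^{y-y^2/2}\le1+y+y^2/2$ shows that

$$G=h^{-c}\sum w_sX_s-\tfrac12h^{-2c}\sum w_s^2S_s$$

satisfies $\mathbb Ee^G\le1$. On the overwhelming event $\max S_s\le2h^c$, we get $\sum w_sX_s\le\sum w_s^2+h^cG^+$. Apply this to $\pm X_s$, with $c>0$ arbitrary.

(b) Resampling the noise before time $s-j$ changes $U_s$ by $O(\gamma_1^j)$ in every $L^p$. Hence

$$\|\mathbb E[U_s\mid\mathcal F_{s-j}]-\mathbb EU\|_p=O(\gamma_1^j). \tag{A.2}$$

Thus $V_s=\sum_{j\ge0}\mathbb E[U_{s+j}-\mathbb EU\mid\mathcal F_s]$ has bounded moments, and $U_s-\mathbb EU=X_s+V_s-V_{s+1}$ for a martingale difference $X_s$. Apply (a) to $X_s$. Summation by parts bounds $\sum w_s(V_s-V_{s+1})$ by $O_*(1)$. For the last claim take $w_s=h^{-1/2}$. ∎

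### A.3 The posterior and its linearisation

**Lemma 3 (Posterior).** *For small $r_0$, the following hold.*

*(a) Uniformly in $\theta\in\mathcal S$,*

$$\|\nabla^2L_t(\theta)-\mathrm{Id}\|\le C\big\langle ND+(a+|\theta|)N^2\big\rangle_t+O_*(h^{-1/2}). \tag{A.3}$$

*On an overwhelming event, $\tfrac12\mathrm{Id}\preceq\nabla^2L_t\preceq2\,\mathrm{Id}$ and $\nabla^2L_t^{\rm d}\succeq\tfrac\lambda2\mathrm{Id}$ throughout $\mathcal S$.*

*(b) $v_t=O_*(h^{-1/2})$ and $m_{t+1}-m_t=O_*(1/h)$.*

*(c) $|\mathbb E[v_t\mid\mathcal F_t]|\le O_*(1/h)+|m_t|\,O_*(h^{-1/2})$, and*

$$\|h\,\mathbb E[v_tv_t^\top\mid\mathcal F_t]-\mathrm{Id}\|\le C\|\nabla^2L_t(m_t)-\mathrm{Id}\|+O_*(h^{-1/2})+|m_t|\,O_*(1).$$

*Proof.* (a) Assumption 1 gives

$$\|\partial_\theta g(z_s,\theta)-J_s\|\le C(D_s+|\theta|N_s),\qquad|y_s-g(z_s,\theta)-\varepsilon_s|\le C(a_s+|\theta|)N_s. \tag{A.4}$$

So the Hessian of the $s$-th summand is $J_s^\top J_s-\varepsilon_s\cdot\partial_\theta^2g(z_s,0)$, up to an error $C(N_sD_s+(a_s+|\theta|)N_s^2)$. The second term is a martingale difference, because $\eta_s$ multiplies a function of $x_s$ and $\omega_s$ a function of $z_s$. Lemma 2 gives (A.3).

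By (A.1), the right side of (A.3) is at most $Cr_0+O_*(h^{-1/2})$. The same argument compares $\nabla^2L_t^{\rm d}$ with $I_{\rm d}$. Take $Cr_0\le\lambda/4$.

(b) Fix a small $c>0$. Intersect the event in (a) with the overwhelming event that three quantities are at most $h^c$: the first and third derivatives of $L_t$ on $\mathcal S$, and the Lipschitz constant of $\theta\mapsto\log(\rho(\theta)p_\theta(x_{t-h}))$. The last bound uses Lemma 1(b).

Constrained optimality and convexity give $L_t(\theta)-L_t(m_t)\ge|\theta-m_t|^2/4$. On the set $m_t+h^{-2}(\mathcal S-m_t)\subset\mathcal S$, we have $h(L_t-L_t(m_t))\le C$. Hence

$$\Pi_t\big(|\theta-m_t|>h^{-1/2+c}\big)\le Ch^{2d}\exp(Ch^c-h^{2c}/4), \tag{A.5}$$

which bounds $v_t$. The function $h_{t+1}L_{t+1}-h_tL_t$ contains at most two summands, so it has Lipschitz constant $O_*(1)$. Comparing minimisers gives $\tfrac h4|m_{t+1}-m_t|^2\le O_*(1)|m_{t+1}-m_t|$.

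(c) Let $r_\delta=\operatorname{dist}(0,\partial\mathcal S)$. If $|m_t|\le r_\delta/2$, then $\nabla L_t(m_t)=0$. On the ball $|v|\le h^{-1/2+c}$, the conditional density of $v_t$ is then proportional to

$$\exp\big(-\tfrac h2v^\top\nabla^2L_t(m_t)v\big)\big(1+O(h^{-1/2+4c})\big).$$

By (A.5) and symmetry, its mean is $O(h^{-1+5c})$. Its second moment is $(h\nabla^2L_t(m_t))^{-1}+O(h^{-3/2+6c})$. In the remaining case, use (b) and $\mathbf 1\{|m_t|>r_\delta/2\}\le2|m_t|/r_\delta$. ∎

**Lemma 4 (Linearisation).** *For small $r_0$,*

$$m_t=\langle I_{\rm a}m_s+I_{\rm d}\delta_s\rangle_t+\xi_t+R_t,\qquad|R_t|\le C'\langle b^2\rangle_t+O_*(1/h). \tag{A.6}$$

*If $t_0=0$, then also*

$$|m_t|\le(1-\lambda/2)\langle|m|\rangle_t+2|\xi_t|+O_*(1/h). \tag{A.7}$$

*Proof. Step 1: second-order terms.* We have $h_{s-j}\ge h_s/(j+1)$. Lemma 3(b) therefore gives

$$|a_{s-j}-b_s|\le O_*\big((j+1)^2h_s^{-1/2}\big)+|\delta_{s-j}-\delta_s|.$$

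Substituting in (A.1),

$$D_s\le CN_sb_s+O_*\big(h_s^{-1/2}+\varrho^{|s-t_0|}\big).$$

The sequences $m_s$, $\delta_s$ and $b_s^2$ have total variation $O_*(1)$ over the window. Lemma 2(b) with $w_s=b_s^2$ yields

$$\langle D^2+a^2N^2\rangle_t\le C\langle b^2\rangle_t+O_*(1/h). \tag{A.8}$$

*Step 2: the gradient.* By (A.4) and Taylor's formula, minus the gradient of the $s$-th summand of $L_t$ is

$$\zeta_s+\Psi_s^\top\Psi_s(m_s+v_s)+\Phi_s^\top\Phi_s\delta_s-J_s^\top J_s\theta+\big(\partial_\theta g(z_s,0)-J_s\big)^\top\varepsilon_s+\big(\varepsilon_s\cdot\partial^2_\theta g(z_s,0)\big)\theta,$$

up to an error $C(D_s^2+(a_s^2+|\theta|^2)N_s^2)$. We average the terms separately.

- Lemma 2(b) replaces the matrices multiplying $m_s$ and $\delta_s$ by $I_{\rm a}$ and $I_{\rm d}$. The error is $C\langle b^2\rangle_t+O_*(1/h)$.
- The two terms linear in $\theta$ average to $-\theta$, with error $|\theta|\,O_*(h^{-1/2})\le|\theta|^2+O_*(1/h)$.
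- Apply Lemma 2(a) separately to the $\eta$ and $\omega$ parts of $(\partial_\theta g-J_s)^\top\varepsilon_s$. Its average is at most $C\langle D^2\rangle_t+O_*(1/h)$.
- The martingale part of $\Psi_s^\top\Psi_sv_s$ averages to $O_*(1/h)$, by Burkholder's inequality. Since $\Psi_s$ is $\mathcal F_s$-measurable, Lemma 3(c) bounds its predictable part by $|m_s|^2+O_*(1/h_s)$.

Put $Y_t=\langle I_{\rm a}m_s+I_{\rm d}\delta_s\rangle_t+\xi_t$. With (A.8) we obtain, uniformly in $\theta$,

$$|\theta-\nabla L_t(\theta)-Y_t|\le C\big(|\theta|^2+\langle b^2\rangle_t\big)+O_*(1/h). \tag{A.9}$$

*Step 3: the constraint.* First-order optimality says that $m_t$ is the projection onto $\mathcal S$ of $X_t=m_t-\nabla L_t(m_t)$. Hence $|m_t|\le|X_t|$, and (A.9) gives

$$(1-Cr_0)|m_t|\le|Y_t|+Cr_0\langle b\rangle_t+O_*(1/h).$$

For small $r_0$ this proves (A.7). For any $t_0$, it also gives $|m_t|^2+|X_t|^2\le C\langle b^2\rangle_t+O_*(1/h)$. Finally,

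$$|m_t-X_t|\le|X_t|\,\mathbf 1\{|X_t|\ge r_\delta\}\le|X_t|^2/r_\delta.$$

Combining these bounds with (A.9) proves (A.6). ∎

### A.4 Delay recursions

In this subsection the context is proportional. For $0\le\chi<1$, comparison with an integral gives

$$\big\langle\max(s,1)^{-\chi}\big\rangle_t=k(\chi)\,t^{-\chi}+O(1/t). \tag{A.10}$$

**Lemma 5 (Comparison).** *Let $q'\in(0,1)$ and $q'k(\beta')=1$. Let $\chi\in(0,1/2]$ with $\chi\ne\beta'$. If $0\le w_t\le q'\langle w\rangle_t+O(t^{-\chi})$, then $w_t=O(t^{-\min(\chi,\beta')})$.*

*Proof.* Take $\phi_t=t^{-\chi}$ if $\chi<\beta'$, and $\phi_t=t^{-\beta'}-t^{-\chi}/2$ otherwise. Set $\phi_0=\phi_1$. Since $k$ is strictly increasing, (A.10) gives $q'\langle\phi\rangle_t\le\phi_t-ct^{-\chi}$ for some $c>0$ and all large $t$. By induction, a sufficiently large multiple of the positive sequence $\phi$ dominates $w$. ∎

The next lemma shows that nonlinear effects cannot always cancel the slow mode.

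**Lemma 6 (Early errors persist).** *If $\beta<1/2$, the event $\Omega_+=\{\liminf_tt^\beta m_{t,1}>0\}$ has positive probability under ordinary deployment.*

*Proof.* Here $q>1/2$. Fix $\beta<\chi<\min(2\beta,1/2)$ and put $g_0=qk(\chi)-1>0$. Deploy on $\delta_s=re_1$ for $s<t_0$ and on $0$ afterwards, where $e_1$ is the first basis vector and $0<r<r_\delta$. This changes finitely many Gaussian transition kernels, so the trajectory law is equivalent to the ordinary one. It suffices to show that $\Omega_+$ has positive probability under the switched law. Below, $o(1)$ refers to $t_0\to\infty$ with $r$ fixed, uniformly in $t\ge t_0$.

*A likely event.* Apply (A.7) and Lemma 5 at the configuration $re_1$. Together with Markov's inequality, they show that $\sum_{s<t_0}|m_s-re_1|=o(t_0)$ with probability tending to one. Also with probability tending to one, $|\xi_t|$ and the $O_*(1/h)$ term in (A.6) are at most $t^{-\chi}$ for all $t\ge t_0$. Work on these events.

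*Two barriers.* Write $\bar s=\max(s,1)/t_0$ and

$$\phi(u)=u^{-\beta}-\tfrac14u^{-\chi},\qquad\psi(u)=u^{-\beta}+u^{-\chi}.$$

We prove by induction on $t\ge t_0$ that

$$|m_t|\le4r\,\phi(\bar t\,),\qquad m_{t,1}\ge\tfrac r4\,\psi(\bar t\,). \tag{A.11}$$

Put $w_s=I_{\rm a}m_s+I_{\rm d}\delta_s$. For $t_0\le s<t$, the induction hypothesis gives

$$|w_s|\le4qr\,\phi(\bar s),\qquad w_{s,1}\ge\tfrac{qr}4\,\psi(\bar s).$$

For $s<t_0$, we have $w_s=re_1+I_{\rm a}(m_s-re_1)$. On any interval $[u,1]\subset[0,1]$, the mean of $\phi$ is at least $1/2$ and the mean of $\psi$ is at most $4$. Since $1/2<q<1$, the two displayed bounds therefore hold after summation over the part of the window before $t_0$, up to $o(t_0)$. By (A.10),

$$|\langle w\rangle_t|\le4r\phi(\bar t\,)-(rg_0-o(1))\,\bar t^{-\chi},\qquad \langle w_1\rangle_t\ge\tfrac r4\psi(\bar t\,)+\big(\tfrac{rg_0}4-o(1)\big)\,\bar t^{-\chi}.$$

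Similarly, $\langle b^2\rangle_t\le C'r^2\bar t^{-2\beta}+o(1)/\bar t$, because $2\beta<1$. Since $\chi<2\beta$, it follows that

$$|\xi_t|+|R_t|\le(C'r^2+o(1))\,\bar t^{-\chi}.$$

Choose $r$ with $C'r<g_0/8$, and then $t_0$ large. Equation (A.6) now gives (A.11) at time $t$. The argument includes $t=t_0$, where the induction hypothesis is empty. ∎

### A.5 Proof of Theorem 1

Take $t_0=0$ and write $\mu_t(p)=\|m_t\|_p$.

*Step 1: rates.* For a fixed window, (A.7) gives $\limsup_t\mu_t(p)=O(H^{-1/2})$.

For proportional context, (A.7) and Lemma 5 give $\mu_t(p)=O(t^{-c})$ for all $p$, with one exponent $c\in(0,1/2)$. Substituting in (A.6),

$$\mu_t(p)\le q\langle\mu(p)\rangle_t+O(t^{-2c}+t^{-1/2}).$$

Lemma 5 improves $c$ to $\min(2c,1/2,\beta)$, with an arbitrarily small loss in its excluded case. If $\beta\ne1/2$, finitely many repetitions give

$$\mu_t(p)=O(\sigma_t),\qquad\sigma_t=t^{-\min(\beta,1/2)}. \tag{A.12}$$

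If $\beta=1/2$, we obtain every exponent below $1/2$. Since $|\Delta_t|\le CN_t|\theta_t|$, this settles the critical case.

*Step 2: the loss.* For a fixed window, set $\sigma_t=H^{-1/2}$ and read the following bounds as $t\to\infty$. By (A.1), (A.3) and Step 1, the quantities $\theta_t$, $D_t$ and $\nabla^2L_t(m_t)-\mathrm{Id}$ are all $O_*(\sigma_t)$. Hence

$$\Delta_t=\Psi_t(m_t+v_t)+O_*(\sigma_t^2).$$

Put $U_t=\Psi_t^\top Q\Psi_t$, which is $\mathcal F_t$-measurable with mean $\Gamma$. Lemma 3(c) gives

$$\mathbb E[m_t^\top U_tv_t]=O_*(\sigma_t^3),\qquad\mathbb E[v_t^\top U_tv_t]=\operatorname{Tr}\Gamma/h+O_*(\sigma_t^3).$$

In $\mathbb E[m_t^\top U_tm_t]$, replace $m_t$ by $m_{t-j}$ with $j=\lceil\log^2h\rceil$. By Lemma 3(b) this costs $O_*(\sigma_t/h)$. Now (A.2) lets us replace $U_t$ by $\Gamma$, and we change back to $m_t$. Therefore

$$\ell_t=\mathbb E[m_t^\top\Gamma m_t]+\frac{\operatorname{Tr}\Gamma}{h_t}+O_*(\sigma_t^3). \tag{A.13}$$

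*Step 3: proportional context.* We have $\Gamma\succeq\lambda_{\min}(Q)I_{\rm a}$, so $\operatorname{Tr}\Gamma>0$. If $\beta>1/2$, (A.12) and (A.13) give $\ell_t=\Theta(1/t)$. If $\beta<1/2$, Lemma 6 and Fatou's lemma give $\liminf_tt^{2\beta}\,\mathbb Em_{t,1}^2>0$, so $\ell_t=\Theta(t^{-2\beta})$. Summing proves (i).

*Step 4: a fixed window.* Let $\bar m$ be the stationary causal solution of $\bar m_t=I_{\rm a}\langle\bar m\rangle_t+\langle\zeta\rangle_t$, with windows of length $H$. It exists because $q<1$. Subtracting from (A.6) gives

$$\limsup_t\|m_t-\bar m_t\|_2\le\lambda^{-1}\limsup_t\|R_t\|_2=O(H^{-1+c}).$$

Distinct coordinates of $\bar m_t$ are uncorrelated. Fix a coordinate $i$ and put $q_i=1-\lambda_i$. The process $X_t=q_i\bar m_{t,i}+\zeta_{t,i}$ satisfies $\bar m_{t,i}=\langle X\rangle_t$. Its autocovariances therefore obey

$$c_j=\frac{q_i}H\sum_{l=1}^Hc_{|j-l|}+\mathbf 1\{j=0\},\qquad0\le j\le H.$$

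The right side is a contraction in the maximum norm, so the solution is unique. Substitution verifies that it is

$$c_0=1+q_i^2V,\qquad c_1=\dots=c_H=q_iV,\qquad V=\frac1{\lambda_i(H+q_i)}.$$

Thus $\operatorname{Var}\bar m_{t,i}=(c_0+(H-1)c_1)/H=V$, and

$$\mathbb E[\bar m_t\bar m_t^\top]=I_{\rm d}^{-1}/H+O(H^{-2}).$$

Inserting this in (A.13) and undoing the change of coordinates proves (4.3).

*Step 5: the interventional imitator.* Delete the action block from $L_t$ and $J_s$, omit $p_\theta$ from the posterior, and normalise $I_{\rm d}$ to the identity. Lemmas 1–4 and Step 2 apply with no $I_{\rm a}$ term, so $m_t=\xi_t+R_t$. Each of the two main terms in (A.13) is then $\operatorname{Tr}[\Gamma I_{\rm d}^{-1}]/H$ to leading order. In the coordinates of A.1, the difference between the two leading constants is $\sum_i\Gamma_{ii}(\lambda_i^{-1}-1)$. It is positive because $\Gamma_{11}>0$ and $\lambda_1<1$. ∎

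### A.6 Proof of Theorem 2

**Part (i).** Fix an interior $\delta$ with $\beta>1/2$.

*Step 1: a pathwise rate.* Partial sums of a stationary ergodic square-integrable martingale difference sequence are almost surely $O(\sqrt{t\log\log t})$ (Stout, 1970). Hence $\xi_t=O(\sqrt{\log\log t/t})$. By (A.12), $R_t=O_*(1/t)$. Divide (A.6) by the increasing factor $\sqrt{\log\log(t+16)}$ and apply Lemma 5 pathwise. Almost surely,

$$|m_t|^2=O(\log\log t/t).$$

*Step 2: change of measure.* Let $t'=\lfloor(1-\tau)t/2\rfloor$. Sums in this step run over $t'\le s<t$. The variable $X_s=(1+|x_s|)^2$ is $\mathcal F_s$-measurable, and $\sum X_s=O(t)$ almost surely by Lemma 1 and the ergodic theorem. Lemma 3 and Burkholder's inequality give

$$\sum X_s|v_s|^2=\sum X_s\,d/h_s+O_*(t^{-1/2}),$$

which is almost surely bounded. Together with Step 1, this yields $\sum|\Delta_s|^2=O(\log\log t)$ almost surely.

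Let $P^{(t)}$ be the law under which the true expert acts from time $t'$ onward, while the $\theta_s$ are still drawn. Up to time $t$, the likelihood ratio of ordinary deployment to $P^{(t)}$ is

$$Z_t=\exp\sum\big(\Delta_s\cdot\eta_s+\tfrac12|\Delta_s|^2\big).$$

For each $A>0$, the Gaussian exponential martingale gives

$$\mathbb P\Big(\sum\Delta_s\cdot\eta_s>\tfrac A2\sum|\Delta_s|^2+\tfrac2A\log t\Big)\le t^{-2}.$$

Taking $A$ large, we conclude that almost surely $Z_t\le t^{c/2}$ for all large $t$.

Under $P^{(t)}$, the expert acts for at least $(1-\tau)t/2-1$ steps before the window starts. Couple it to a stationary demonstration by using the same noise. Contraction, followed by one Gaussian transition, shows that the two window laws are within $C'e^{-c_1t}$ in total variation, for some $c_1>0$.

*Step 3: transferring the error.* Let $E_t\in[0,1]$ be the squared Hellinger error at the window of time $t$. Let $\bar E_t(\delta)$ be its mean under demonstrations on $\delta$. Step 2 gives

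$$\mathbb E\big[E_t\,\mathbf 1\{Z_t\le t^{c/2}\}\big]\le t^{c/2}\big(\bar E_t(\delta)+C'e^{-c_1t}\big).$$

The $\rho$-average of $\sum_{t<T}t^{c/2}\bar E_t(\delta)$ is at most $T^{1+c/2}\mathcal E_T$, which tends to zero. By choosing $t_1$ large, we can make both $\sum_{t\ge t_1}t^{c/2}e^{-c_1t}$ and the probability that $Z_t>t^{c/2}$ for some $t\ge t_1$ arbitrarily small. For each fixed $t<t_1$, the deployed window law is absolutely continuous with respect to $M_{h_t}$, so $E_t\to0$ in probability as $T\to\infty$. Hence $\sum_{t<T}E_t\to0$ in probability, jointly over $\delta\sim\rho$ and the exact clone's trajectory.

*Step 4: trajectory laws.* Fix $\alpha\in(0,1)$. Consider the hybrid policy that uses $\hat\pi$ until the first $t$ with $\sum_{s\le t}E_s>\alpha$, and uses $\pi$ from that time on. Let $\tilde E_s$ be its one-step errors, so that $\prod_s(1-\tilde E_s)\ge1-\alpha$.

The square root of its likelihood ratio to $P_\delta^T$, divided by this product, has mean one. Its Hellinger affinity with $P_\delta^T$ is therefore at least $1-\alpha$, and their total variation distance is at most $\sqrt{2\alpha}$. The hybrid differs from the learned clone only if it switches. Thus

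$$\mathrm{TV}(\hat P_\delta^T,P_\delta^T)\le2\sqrt{2\alpha}+P_\delta^T\Big(\sum_{t<T}E_t>\alpha\Big).$$

Integrate over $\delta$, let $T\to\infty$, and then let $\alpha\to0$.

**Part (ii).** Choose $c<c'<1-2\beta$. Let $\mathcal G_h$ be a $1/h$-net of $\mathcal S$ with $O(h^d)$ points. For a window of length $h$, define

$$G=h\Big(\min_{\mathcal S}L-\min_{\mathcal G_h}L^{\rm a}-\min_{\mathcal G_h}L^{\rm d}\Big).$$

This statistic measures the disagreement between actions and transitions.

Under a demonstration on any $\delta'$, the quantity $\exp\big(h[L(\delta')-L^{\rm a}(\theta)-L^{\rm d}(\theta')]\big)$ has mean one. It is the likelihood ratio for expert $\theta$ acting on system $\theta'$, given the first state. A union bound gives

$$M_h(G\ge h^{c'})\le C'h^{2d}e^{-h^{c'}}. \tag{A.14}$$

At deployment, choose the net points nearest to $m_t$ and to $0$. The gradient $\nabla L_t^{\rm d}(0)$ is a martingale average of size $O_*(h^{-1/2})$. Lemma 3(a) therefore gives

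$$G\ge h\big(L_t^{\rm d}(m_t)-L_t^{\rm d}(0)\big)-O_*(1)\ge\tfrac\lambda8h|m_t|^2-O_*(1).$$

Almost surely on $\Omega_+$, every sufficiently late window thus has $G\ge h^{c'}$.

Let $\hat\pi$ equal $\pi$, except on windows of length $h=h_{T-1}$ with $G\ge h^{c'}$. On those windows, shift the action by a large vector. By (A.14), $\mathcal E_T\le\exp(-T^c)$ for large $T$. The two policies agree until the window first has length $h_{T-1}$. At that time the exceptional set has probability at least $\mathbb P(\Omega_+)-o(1)$. For a sufficiently large shift, the total variation distance is at least $\mathbb P(\Omega_+)/2$. ∎

### A.7 Proof of Proposition 1

Let $\mathcal B\subset\mathcal S$ be a closed ball about $\delta$ of diameter at most $r_0$. Let $P^{\mathcal B}$ be the deployment law of the exact clone whose prior is $\rho$ conditioned on $\mathcal B$. All the preceding results apply to it. Along its trajectory, let $\Pi_t$ denote the posterior on the whole of $\mathcal S$.

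Under $P^{\mathcal B}$, Lemma 2 and (A.12) give, for each $\theta\in\mathcal S$,

$$L_t(\theta)-L_t(0)\to\tfrac12\mathbb E|g(z^*,\theta)-g(z^*,0)|^2\quad\text{almost surely}.$$

The Lipschitz constants are at most $C'\langle N^2\rangle_t$, which is almost surely bounded, so the convergence is uniform. The limit vanishes at $0$ and is bounded away from zero outside $\mathcal B$. By Lemma 1(b), the other factors in (3.2) vary over $\mathcal S$ by a factor $e^{o(t)}$. Hence $\Pi_t(\mathcal S\setminus\mathcal B)$ decays exponentially, and

$$Z=\prod_{t\ge0}\Pi_t(\mathcal B)>0\qquad P^{\mathcal B}\text{-almost surely}.$$

On the event that every $\theta_t$ lies in $\mathcal B$, the law of the unrestricted clone has density $Z$ with respect to $P^{\mathcal B}$. Under $P^{\mathcal B}$, we have $\mathbb E|\Delta_t|_Q^2=\Omega(t^{-2\beta})$ and $\|\Delta_t\|_4=O(t^{-\beta})$. For $z_0>0$, Cauchy–Schwarz therefore bounds the unrestricted clone's loss below by

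$$z_0\Big(\mathbb E^{\mathcal B}|\Delta_t|_Q^2-C't^{-2\beta}\,P^{\mathcal B}(Z<z_0)^{1/2}\Big).$$

For small $z_0$ this is $\Omega(t^{-2\beta})$, which proves the regret bound.

Finally, (A.14) needs no diameter bound. Under $P^{\mathcal B}$, the minimiser of $L_t$ over $\mathcal S$ eventually lies in $\mathcal B$. So $G\ge h^{c'}$ eventually on $\Omega_+$, as before. Since $Z>0$, this event also has positive probability for the unrestricted clone, and the construction in A.6 applies. ∎
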